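# VARIATION EXPONENTS OF REGULARIZED STRONG-WEAK STACKELBERG PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a strong-weak Stackelberg problem, the leader evaluates a decision by a min-max whose two variables range over the follower's reaction set. We fix the decision, let both variables range over the $\epsilon$-approximate reactions, and ask how much the value can oscillate as $\epsilon$ goes to zero. The follower minimizes a lower semicontinuous quasiconvex function on a convex compact subset of $\mathbb R^n$, and the leader's cost is Lipschitz and convex-concave. The value has bounded variation if $n=1$. This fails for every $n\ge2$, even for a convex follower and the cost $\langle y,z\rangle$. The critical exponent for finite $p$-variation lies between $cn^{1/3}$ and $C\sqrt{n\log n}$; its exact order is not determined. For the cost $\langle z,y/|y|\rangle$ arising from convex inequality systems, which is not convex-concave, the critical exponent is exactly $n/2$ for $n\ge2$.

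*2020 Mathematics Subject Classification:* 91A65, 90C31, 49K35, 52A23.
*Key words:* two-level optimization, marginal functions, approximate solutions, $p$-variation, saddle functions.

## 1. Introduction and motivation

Let $X$ be a nonempty set, $Y$ a nonempty convex compact subset of $\mathbb R^n$, and
$$f_1:X\times Y\times Y\to\mathbb R,\qquad f_2:X\times Y\to\mathbb R\cup\{+\infty\}.$$
For $\epsilon\ge0$, put $M_2(x,\epsilon)=\{y\in Y:\ f_2(x,y)\le\inf_Yf_2(x,\cdot)+\epsilon\}$ and $M_2(x)=M_2(x,0)$. Aboussoror and Loridan [1] introduced the strong-weak Stackelberg problem
$$(S)\qquad \operatorname*{Min}_{x\in X}\ u_1(x),\qquad u_1(x)=\inf_{y\in M_2(x)}\ \sup_{z\in M_2(x)}f_1(x,y,z).$$
They regularize it by letting $z$ alone range over $M_2(x,\epsilon)$. The resulting marginal function is monotone in $\epsilon$, and their convergence proofs use this fact. However, $y$ and $z$ are reactions of the same follower. If he is only $\epsilon$-optimal, the natural marginal function is
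$$\hat u_1(x,\epsilon)=\inf_{y\in M_2(x,\epsilon)}\ \sup_{z\in M_2(x,\epsilon)}f_1(x,y,z).$$
Increasing $\epsilon$ now helps both the infimum and the supremum. We ask what remains of monotonicity.

Throughout, $x$ is fixed, $|\cdot|$ is the Euclidean norm and $B$ the closed unit ball. We use the following assumptions:

(1.1) $f_2(x,\cdot)$ is lower semicontinuous, quasiconvex and not identically $+\infty$;

(1.2) $f_1(x,\cdot,\cdot)$ is $L$-Lipschitz in each variable;

(1.3) $f_1(x,y,z)$ is quasiconvex in $y$ and quasiconcave in $z$.

Under (1.1) and (1.2), $\hat u_1(x,\epsilon)\to u_1(x)$ as $\epsilon\to0$. No rate in $\epsilon$ can be expected, since $f_2$ may be composed with any increasing continuous function. We therefore use a measure that does not depend on the scale of tolerances.

**Definition 1.1.** *For $p\ge1$, the $p$-variation of a function $u$ on an interval is the supremum of $\sum_k|u(\epsilon_{k+1})-u(\epsilon_k)|^p$ over all finite monotone sequences $(\epsilon_k)$.*

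**Definition 1.2.** *The variation exponent $p_n$ is the infimum of those $p\ge1$ such that $\hat u_1(x,\cdot)$ has finite $p$-variation for all data in $\mathbb R^n$ satisfying* (1.1) *to* (1.3).

The case $p=1$ is bounded variation: the successive changes of the value are summable along every decreasing sequence of tolerances.

**Examples.**

1) Let $f_1=\alpha F(x,y)+(1-\alpha)F(x,z)$ with $F$ bounded and $\alpha\in[0,1]$. This covers the strong, weak and intermediate games of [1]. Then $\hat u_1(x,\cdot)$ is a sum of two bounded monotone functions, so it has bounded variation in every dimension.

2) The simplest cost that couples the two reactions is $f_1=\langle y,z\rangle$. It satisfies (1.2) and (1.3).

3) The best error bound of Auslender and Crouzeix [4] leads in [1] to the cost $\langle z,y/|y|\rangle$, with $M_2(x,\epsilon)$ an $\epsilon$-subdifferential. In general this cost does not satisfy (1.3).

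Our main result is the following.

**Theorem 1.1.** *Under* (1.1) *and* (1.2), $\hat u_1(x,\cdot)$ *has bounded variation if $n=1$. There are absolute constants $c,C>0$ such that, for every $n\ge2$,*
$$1<p_n\le\frac{n+1}2\qquad\text{and}\qquad c\,n^{1/3}\le p_n\le C\sqrt{n\log n}.$$
*Both lower bounds are obtained with $Y$ a ball, $f_1=\langle y,z\rangle$, and $f_2$ convex, Lipschitz and independent of $x$.*

Thus bounded variation fails already in the plane, and no exponent serves in all dimensions. The bound $(n+1)/2$ is elementary and uses only the motion of the sets $M_2(x,\epsilon)$. The main point is that the existence of saddle points reduces it to about its square root. Section 3 shows that (1.3) is needed for this, since the exponent in Example 3 is exactly $n/2$. The upper bounds concern a fixed $x$, and we make no claim about the variation of $\inf_x\hat u_1(x,\cdot)$.

**Remark 1.1.** The sublevel sets of a planar convex function can travel an infinite Hausdorff distance [5]; see [7] for related counterexamples. This alone does not make a value oscillate, as Example 1 shows. The irregularity of bilevel value functions in the variable $x$ is studied in [6].

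**Remark 1.2.** The upper bound rests on an estimate for *ladders* (Definition 2.1), a finite dimensional form of the sequences of James [9]. Two bounds on the length $N$ of a $\delta$-ladder in $\mathbb R^d$ are classical. A volume argument gives $N\le(3/\delta)^d$, and Hilbert's inequality gives $\log N=O(1/\delta)$, compare [12]. The latter yields the lower bound of order $\log^2N$ for the approximate rank of the triangular matrix [2, 11], but is of no use for fixed $d$ and small $\delta$. We prove $N\le(2/\delta)^{C\sqrt{d\log d}}$ for all $\delta\in\,]0,1]$. We know of no earlier bound with an exponent sublinear in $d$.

## 2. Properties of the two-sided regularized problem

For a nonempty compact set $K\subset Y$, we write
$$\Phi(K)=\min_{y\in K}\max_{z\in K}f_1(x,y,z),$$
so that $\hat u_1(x,\epsilon)=\Phi(M_2(x,\epsilon))$. We denote by $h_K$ the support function of $K$, by $d_H$ the Hausdorff distance, and by $D$ the diameter of $Y$, which we suppose positive. Under (1.2),
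$$|\Phi(K)-\Phi(K')|\le2L\,d_H(K,K').\tag{2.1}$$

### 2.1. Results for the lower level problems

Under (1.1), the sets $M_2(x,\epsilon)$ are nonempty, convex, compact and nested. We begin with two elementary facts about such families.

**Proposition 2.1.** *If $K_0\subset\dots\subset K_N$ are nonempty convex compact subsets of $Y$, then*
$$\sum_kd_H(K_k,K_{k+1})^{(n+1)/2}\le C_nD^{(n+1)/2},$$
*where $C_n$ depends only on $n$.*

Proof. Let $\delta=d_H(K_k,K_{k+1})\le D$. Choose a unit vector $e$ with $h_{K_{k+1}}(e)=h_{K_k}(e)+\delta$, and $q\in K_{k+1}$ maximizing $\langle e,\cdot\rangle$. The open cap of height $\delta$ of the ball $q+DB$, in the direction $e$, lies in $K_{k+1}+DB$ and misses $K_k+DB$. Its volume is at least $c_n\delta(D\delta)^{(n-1)/2}$. These caps are disjoint and lie in a ball of radius $2D$. $\square$

By (2.1), $\hat u_1(x,\cdot)$ has finite $\frac{n+1}2$-variation under (1.1) and (1.2). This proves the assertion for $n=1$ and the bound $p_n\le(n+1)/2$.

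**Proposition 2.2.** *Let $K_1\supset K_2\supset\cdots$ be nonempty convex compact subsets of $Y$. There are a convex Lipschitz function $\varphi$, positive outside $K_1$ and with $\min_Y\varphi=0$, and numbers $\epsilon_k\downarrow0$ such that*
$$K_k\subset\{y\in Y:\ \varphi(y)\le\epsilon_k\}\subset K_k+2^{-k}B.$$

Proof. Let $w_1=1$ and $w_{k+1}=w_k\min\{1/2,\,2^{-k-1}/D\}$. Put
$$\varphi=\sum_kw_k\operatorname{dist}(\cdot,K_k),\qquad \epsilon_k=D\sum_{j>k}w_j.$$
Then $\varphi=0$ on $\bigcap_kK_k\ne\emptyset$, and $\varphi\le\epsilon_k$ on $K_k$. If $\varphi(y)\le\epsilon_k$, then $\operatorname{dist}(y,K_k)\le\epsilon_k/w_k\le2Dw_{k+1}/w_k\le2^{-k}$. $\square$

**Remark 2.1.** Take $f_2(x,\cdot)=\varphi$. By (2.1), $|\hat u_1(x,\epsilon_k)-\Phi(K_k)|\le2^{1-k}L$. Hence $\hat u_1(x,\cdot)$ has infinite $p$-variation as soon as $\sum_k|\Phi(K_k)-\Phi(K_{k+1})|^p=+\infty$.

### 2.2. The length of ladders

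**Definition 2.1.** *A $\delta$-ladder of length $N$ in $\mathbb R^d$ consists of vectors $a_1,\dots,a_N,b_1,\dots,b_N\in B$ such that $\langle a_i,b_j\rangle\ge\delta$ for $i\le j$, and $\langle a_i,b_j\rangle\le0$ for $i>j$.*

For a real matrix $F$, let $\gamma(F)$ be the infimum of $\max_i|a_i|\max_j|b_j|$ over all Euclidean factorizations $F(i,j)=\langle a_i,b_j\rangle$. This is the usual factorization norm, and it dominates every $|F(i,j)|$. If $F$ has rank at most $d$, the infimum is attained in $\mathbb R^d$: project the $a_i$ on the span of the $b_j$, then the $b_j$ on the span of the new $a_i$.

Let $g$ be a standard Gaussian vector of $\mathbb R^d$. We recall three classical inequalities.

- *Sudakov* [14]: if $t_1,\dots,t_k$ have mutual distances at least $\theta$, then $\mathbb E\max_i\langle g,t_i\rangle\ge c_0\theta\sqrt{\log_2k}$, with $c_0>0$ absolute.
- *Hilbert* [8]: for vectors $\alpha_r,\beta_s$, we have $\big|\sum_{r\ne s}\langle\alpha_r,\beta_s\rangle/(s-r)\big|\le\pi(\sum|\alpha_r|^2)^{1/2}(\sum|\beta_s|^2)^{1/2}$.
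- *Bernstein*: a real polynomial $P$ of degree at most $\ell$ satisfies $|P'(0)|\le2\ell\max_{[-1/2,1/2]}|P|$.

**Proposition 2.3.** *There is an absolute constant $C_0$ with the following property. Let $d\ge2$ and $m=\lceil C_0\sqrt{d\log d}\,\rceil$. Let $S$ be a finite set of at least $2^{4m}$ integers, and $F$ an $S\times S$ matrix of rank at most $d$ with $F(i,j)>0$ for $i\le j$ and $F(i,j)\le0$ for $i>j$. Then there is $S'\subset S$ such that*
$$|S'|\ge2^{-4m}|S|\qquad\text{and}\qquad\gamma(F|_{S'\times S'})\le\tfrac12\gamma(F).$$

Proof. Suppose that there is no such $S'$. We may assume that $m\ge16$, that $\gamma(F)=1$, and that $F(i,j)=\langle a_i,b_j\rangle$ with $a_i,b_j$ in the unit ball of $\mathbb R^d$. Split $S$ into $M=2^m$ consecutive blocks $I_1<\dots<I_M$, each of size at least $|S|/(2M)$. Put $\theta=1/50$ and $c_1=c_0\theta$.

We shall choose Gaussian-dependent points in the convex hulls of the blocks. Their inner products will be too large for Hilbert's inequality.

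*Step 1. For every block $I$ and every $d\times d$ matrix $T$,*
$$w_I(T):=\mathbb E\max_{i\in I}\langle g,Ta_i\rangle+\mathbb E\max_{j\in I}\langle g,(\mathrm{Id}-T)^\top b_j\rangle\ge c_1\sqrt m.\tag{2.2}$$

Both expectations are nonnegative. If (2.2) fails, Sudakov's inequality shows that each of the sets $\{Ta_i\}_{i\in I}$ and $\{(\mathrm{Id}-T)^\top b_i\}_{i\in I}$ is covered by $2^m$ balls of radius $\theta$. So there is $J\subset I$, with $|J|\ge2^{-2m}|I|$, on which both families have diameter at most $2\theta$. Fix $o\in J$. For $i,j\in J$,
$$F(i,j)=F^0(i,j)+F(i,o)+F(o,j)-F(o,o),$$
where
$$F^0(i,j)=\langle T(a_i-a_o),b_j-b_o\rangle+\langle a_i-a_o,(\mathrm{Id}-T)^\top(b_j-b_o)\rangle.$$
In particular $\gamma(F^0)\le8\theta$.

Choose $S'\subset J$, with $|S'|\ge10^{-4}|J|$, on which each of $F(\cdot,o)$ and $F(o,\cdot)$ stays in an interval of length $\theta$. On $S'\times S'$, the matrix $F$ is then a constant $\lambda$ plus a matrix of norm at most $9\theta$. Moreover,
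$$|S'|\ge10^{-4}2^{-3m-1}|S|\ge2\cdot2^{-4m}|S|\ge2.$$
Hence $F$ has both a positive and a nonpositive entry on $S'\times S'$, which forces $|\lambda|\le9\theta$. Thus $\gamma(F|_{S'\times S'})\le18\theta<1/2$, contrary to our supposition.

*Step 2. Choice of the points.* Fix a block $I=I_r$. Consider the measurable maps
$$\alpha:\mathbb R^d\to\operatorname{co}\{a_i:i\in I\},\qquad\beta:\mathbb R^d\to\operatorname{co}\{b_j:j\in I\}.$$
Let $\mathcal A$ be the set of matrices $\mathbb E[g\,\alpha(g)^\top]$, and $\mathcal B$ the set of matrices $\mathbb E[\beta(g)g^\top]$. Both sets are convex, and they are compact by weak compactness in $L^2$. For the trace inner product,
$$w_I(T)=\max_{Z\in\mathcal A,\ Z'\in\mathcal B}\big(\operatorname{tr}Z'+\langle T,Z-Z'\rangle\big).$$
By the minimax theorem [15], $\inf_Tw_I(T)=\max\{\operatorname{tr}Z:\ Z\in\mathcal A\cap\mathcal B\}$. So (2.2) provides maps $\alpha,\beta$ and a matrix $Z_r$ with
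$$\mathbb E[\alpha(g)g^\top]=Z_r^\top,\qquad\mathbb E[\beta(g)g^\top]=Z_r,\qquad\operatorname{tr}Z_r\ge c_1\sqrt m.$$
Write $Z_r=O_rP_r$, with $O_r$ orthogonal and $P_r$ positive semidefinite. Put
$$Q_r=O_rP_rO_r^\top,\qquad\alpha_r(g)=\alpha(O_rg),\qquad\beta_r(g)=\beta(O_r^\top g).$$
Then
$$\mathbb E[\alpha_r(g)g^\top]=P_r,\qquad\mathbb E[\beta_r(g)g^\top]=Q_r,\qquad Z_r=Q_r^{1/2}O_rP_r^{1/2}.$$
Let $H(r,s)=\operatorname{tr}(P_rQ_s)\ge0$. By Bessel's inequality, $P_r$ and $Q_s$ have Hilbert–Schmidt norm at most $1$, so $H(r,s)\le1$. We estimate in two ways the sum
$$\Sigma=\sum_{r\ne s}\frac{H(r,s)}{|r-s|}.$$

*Step 3. Lower estimate.* For every positive definite matrix $V$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}Z_r=\operatorname{tr}\big(V^{-1/2}Q_r^{1/2}\,O_r\,P_r^{1/2}V^{1/2}\big)\le\operatorname{tr}(V^{-1}Q_r)^{1/2}\operatorname{tr}(VP_r)^{1/2}.$$
Let $W\subset\{1,\dots,M\}$ be nonempty, and let $\bar P,\bar Q$ be the averages of $P_r,Q_r$ over $r\in W$. Averaging and using Cauchy–Schwarz again, we get $c_1^2m\le\operatorname{tr}(V^{-1}\bar Q)\operatorname{tr}(V\bar P)$. Take $V=\bar Q+t\,\mathrm{Id}$ and let $t\downarrow0$. This gives $\operatorname{tr}(\bar P\bar Q)\ge c_1^2m/d$. Consequently, if $|W|\ge2d/(c_1^2m)$,
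$$\sum_{r,s\in W,\ r\ne s}H(r,s)\ge|W|^2\frac{c_1^2m}d-|W|\ge|W|^2\frac{c_1^2m}{2d}.\tag{2.3}$$
For $C_0$ large, the condition on $|W|$ holds whenever $|W|\ge2^{m/2}$.

For each integer $k\in[m/2,m]$, partition $\{1,\dots,M\}$ into intervals $W$ of length $2^k$. Multiply (2.3) by $2^{-k}$ and sum over $W$ and $k$. A pair $r\ne s$ occurs only when $2^k>|r-s|$, so its total weight is at most $2/|r-s|$. Each $k$ contributes $Mc_1^2m/(2d)$ to the right-hand side. Therefore
$$\Sigma\ge\frac{c_1^2m^2}{8d}\,M.\tag{2.4}$$

*Step 4. Upper estimate.* We use the truncation argument from Pisier's bound on the $K$-convexity constant [14]. For $\rho\in[-1,1]$, let $g_\rho=\rho g+\sqrt{1-\rho^2}\,g'$, with $g'$ an independent copy of $g$. Put
$$\Psi(\rho)=\sum_{r\ne s}\frac{\mathbb E\langle\alpha_r(g),\beta_s(g_\rho)\rangle}{|r-s|}.$$
By the sign pattern of $F$, we always have $(s-r)\langle\alpha_r(g),\beta_s(g_\rho)\rangle\ge0$. Hilbert's inequality thus yields
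$$|\Psi(\rho)|\le\mathbb E\sum_{r\ne s}\frac{\langle\alpha_r(g),\beta_s(g_\rho)\rangle}{s-r}\le\pi M.$$

Expand $\alpha_r$ and $\beta_s$ in Hermite polynomials. Then $\mathbb E\langle\alpha_r(g),\beta_s(g_\rho)\rangle$ is a power series in $\rho$. Its coefficients have absolute sum at most $1$, and the coefficient of $\rho$ is $H(r,s)$. So $\Psi'(0)=\Sigma$, and the coefficients of $\Psi$ have absolute sum at most $\sum_{r\ne s}|r-s|^{-1}\le2mM$.

Truncate $\Psi$ at degree $\ell=\lceil\log_2m\rceil$. On $[-1/2,1/2]$ the remainder is at most $2^{-\ell-1}\cdot2mM\le M$. By Bernstein's inequality,
$$\Sigma\le2\ell(\pi+1)M\le9\ell M.$$
With (2.4), this gives $c_1^2m^2\le72\,d\lceil\log_2m\rceil$. If $C_0$ is large enough, this is false for every $d\ge2$. $\square$

**Theorem 2.1.** *Let $d\ge2$ and $0<\delta\le1$. Every $\delta$-ladder in $\mathbb R^d$ has length at most $(2/\delta)^{\kappa_d}$, where $\kappa_d=4\lceil C_0\sqrt{d\log d}\,\rceil$.*

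Proof. Let $F(i,j)=\langle a_i,b_j\rangle$, so that $\gamma(F)\le1$, and let $k=\lfloor\log_2(1/\delta)\rfloor+1$. If the length were at least $2^{k\kappa_d}$, we could apply Proposition 2.3 $k$ times. We would obtain a nonempty principal submatrix of norm at most $2^{-k}<\delta$, although its diagonal entries are at least $\delta$. So the length is less than $2^{k\kappa_d}\le(2/\delta)^{\kappa_d}$. $\square$

### 2.3. Upper bounds for the upper level problem

**Proposition 2.4.** *Suppose that* (1.1) *to* (1.3) *hold. Let $\lambda\in\mathbb R$, $\delta>0$, $N\ge1$, and let $\epsilon_1<\epsilon_1'\le\epsilon_2<\dots\le\epsilon_N<\epsilon_N'$ satisfy*
$$\hat u_1(x,\epsilon_i)\le\lambda,\qquad\hat u_1(x,\epsilon_i')\ge\lambda+\delta\qquad(1\le i\le N).$$
*Then $N\le(4LD/\delta)^{\kappa_{n+1}}$.*

Proof. Let $K_i=M_2(x,\epsilon_i)$ and $K_i'=M_2(x,\epsilon_i')$. There is $y_i\in K_i$ with $f_1(x,y_i,\cdot)\le\lambda$ on $K_i$. By Sion's theorem [15], min and max can be exchanged on $K_i'$. So there is $z_i\in K_i'$ with $f_1(x,\cdot,z_i)\ge\lambda+\delta$ on $K_i'$.

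The set $E_i=\{z\in Y:\ f_1(x,y_i,z)\ge\lambda+\delta\}$ is convex and compact, and its distance to $K_i$ is at least $\delta/L$. Since the sets are nested, $z_j\in E_i$ for $j\ge i$ and $z_j\in K_i$ for $j<i$. Separating $K_i$ from $E_i$, we find a unit vector $e_i$ and $q_i\in K_i$ such that
$$\langle e_i,z_j-q_i\rangle\ge\delta/L\quad(j\ge i),\qquad\langle e_i,z_j-q_i\rangle\le0\quad(j<i).$$
Fix $z^0\in Y$ and put
$$a_i=\tfrac1{\sqrt2}\big(e_i,\ \langle e_i,z^0-q_i\rangle/D\big),\qquad b_j=\tfrac1{\sqrt2}\big((z_j-z^0)/D,\ 1\big).$$
Then $\langle a_i,b_j\rangle=\langle e_i,z_j-q_i\rangle/(2D)$. These vectors form a $\delta/(2LD)$-ladder in $\mathbb R^{n+1}$, and Theorem 2.1 applies. $\square$

**Corollary 2.1.** *Under* (1.1) *to* (1.3), *for every $p>\kappa_{n+1}+1$, the $p$-variation of $\hat u_1(x,\cdot)$ is at most $C_{n,p}(LD)^p$. In particular, $p_n\le C\sqrt{n\log n}$ for $n\ge2$.*

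Proof. Write $\kappa=\kappa_{n+1}$ and $\delta_k=2^{-k}LD$ for $k\ge1$. The values of $\hat u_1(x,\cdot)$ lie in an interval of length $2LD$. Consider its increments along an increasing sequence of tolerances.

An increment of size in $]2\delta_k,4\delta_k]$ crosses one of at most $2^{k+1}$ intervals $[j\delta_k,(j+1)\delta_k]$, $j\in\mathbb Z$. By Proposition 2.4, each of these intervals is crossed upwards at most $2^{(k+2)\kappa}$ times. It is crossed downwards at most once more, since two downward crossings are separated by an upward one. The sum of the $p$-th powers of the increments is thus at most
$$\sum_{k\ge1}(4\delta_k)^p\cdot2^{k+1}\cdot3\cdot2^{(k+2)\kappa}.\qquad\square$$

### 2.4. Lower bounds for the upper level problem

In this subsection $f_1=\langle y,z\rangle$. We start from finitely many triples
$$(\sigma_i,\xi_i,h_i)\in\mathbb R^{n-1}\times\mathbb R^{n-1}\times\mathbb R,\qquad1\le i\le M,$$
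and a number $\eta\in\,]0,1[$. We put
$$F(i,j)=h_j-h_i+\langle\sigma_i,\xi_j-\xi_i\rangle,$$
$$e(i,j)=\frac\eta{1-\eta}\Big(\max_k|\langle\sigma_k,\xi_j-\xi_i\rangle|+\max_k|\langle\sigma_j-\sigma_i,\xi_k\rangle|\Big).$$
Thus $F(i,j)$ is the height of the point $(\xi_j,h_j)$ above a hyperplane through $(\xi_i,h_i)$.

We iterate this configuration by parabolic rescaling. Logunov and Zakharov [13] use the same rescaling for point-line pairs, without a condition on signs. The helix of Corollary 2.2 is suggested by the vertical curves of large dimension in the Heisenberg group [3].

**Proposition 2.5.** *Suppose that $M\ge2$ and that the following assumption holds:*

(2.5) *there is $\Lambda>0$ such that, for all $i\ne j$,*
$$e(i,j)+\eta^2\Lambda<\operatorname{sgn}(j-i)\,F(i,j)\le\Lambda-e(i,j)-\eta^2\Lambda.$$

*Then there are a ball $Y\subset\mathbb R^n$ and a convex Lipschitz function $f_2(x,\cdot)$ such that $\hat u_1(x,\cdot)$ has infinite $p$-variation for every $p\ge1$ with $M\eta^{2p}>1$.*

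Proof. Order the infinite words $s=(s_0,s_1,\dots)$ on $\{1,\dots,M\}$ lexicographically. Define the bounded functions
$$\sigma(s)=\sum_k\eta^k\sigma_{s_k},\qquad\xi(s)=\sum_k\eta^k\xi_{s_k},\qquad h(s)=\sum_k\eta^{2k}h_{s_k}-\sum_{k<l}\eta^{k+l}\langle\sigma_{s_k},\xi_{s_l}\rangle,$$
and put $\tilde F(s,t)=h(t)-h(s)+\langle\sigma(s),\xi(t)-\xi(s)\rangle$.

Let $s'=(s_1,s_2,\dots)$. We have $h(s)=h_{s_0}+\eta^2h(s')-\eta\langle\sigma_{s_0},\xi(s')\rangle$, and expansion gives
$$\tilde F(s,t)=F(s_0,t_0)+\eta^2\tilde F(s',t')+\eta\big[\langle\sigma(s'),\xi_{t_0}-\xi_{s_0}\rangle-\langle\sigma_{t_0}-\sigma_{s_0},\xi(t')\rangle\big].$$
The last term has modulus at most $e(s_0,t_0)$. The second inequality in (2.5) gives $\sup|\tilde F|\le(1-\eta^2)\Lambda+\eta^2\sup|\tilde F|$, hence $|\tilde F|\le\Lambda$. If $s_0=t_0$, then $\tilde F(s,t)=\eta^2\tilde F(s',t')$. The first inequality in (2.5) now provides $\mu>0$ such that, whenever $s<t$ first differ at a position at most $k$,
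$$\tilde F(s,t)\ge\mu\eta^{2k},\qquad\tilde F(t,s)\le-\mu\eta^{2k}.\tag{2.6}$$

For $R$ large, put $\nu(s)=R+h(s)+\langle\sigma(s),\xi(s)\rangle$ and
$$y(s)=\frac{(\sigma(s),1)}{\nu(s)},\qquad z(s)=(\xi(s),R+h(s)).$$
We choose $R\ge\mu$ so large that $0<\nu(s)\le2R$, $\langle y(s),y(t)\rangle\le1$ and $\langle z(s),z(t)\rangle\ge2$ for all $s,t$. By construction,
$$\langle y(s),z(t)\rangle=1+\tilde F(s,t)/\nu(s).$$

Let $K(s)$ be the closed convex hull of the points $y(r),z(r)$ with $r\le s$. For $s<t$, let $K(s,t)=\operatorname{co}(K(s)\cup\{z(t)\})$, so that $K(s)\subset K(s,t)\subset K(t)$. Suppose that $s<t$ first differ at a position at most $k$. Then the same is true of $r$ and $t$ for every $r\le s$. By (2.6), $\langle y(s),\cdot\rangle\le1$ on $K(s)$, and $\langle\cdot,z(t)\rangle\ge1+\mu\eta^{2k}/(2R)$ on $K(s,t)$. Hence
$$\Phi(K(s))\le1,\qquad\Phi(K(s,t))\ge1+\frac{\mu\eta^{2k}}{2R}.\tag{2.7}$$

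For $l=1,2,\dots$, take the $M^{l^2}$ words formed by $l$ letters $1$, the letter $2$, then $l^2$ arbitrary letters, and then only letters $1$. All these words can be listed as a decreasing sequence $s^1>s^2>\cdots$. Consecutive words with the same $l$ first differ at a position at most $l+l^2$. Consider the sets
$$K(s^1)\supset K(s^2,s^1)\supset K(s^2)\supset K(s^3,s^2)\supset\cdots$$
By (2.7), the sum of the $p$-th powers of the increments of $\Phi$ along this sequence is at least
$$\Big(\frac\mu{2R}\Big)^p\sum_l(M^{l^2}-1)\,\eta^{2p(l+l^2)}.$$
This is infinite if $M\eta^{2p}>1$. We conclude by Remark 2.1, with $Y$ a ball containing $K(s^1)$. $\square$

**Corollary 2.2.** *We have $p_n>1$ for every $n\ge2$.*

Proof. It suffices to treat $n=2$. Let $t_i=20i/M$ and
$$\sigma_i=\cos t_i,\qquad\xi_i=\sin t_i,\qquad h_i=3t_i-\int_0^{t_i}\cos^2u\,du,\qquad\eta^2=\frac{11}{10M},\qquad\Lambda=54.$$
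Then
$$F(i,j)=\int_{t_i}^{t_j}\big[3+(\cos t_i-\cos u)\cos u\big]\,du.$$
The integrand is at least $1$ and at least $3-|u-t_i|$. With $\tau=|t_j-t_i|\in[20/M,20]$, we obtain
$$\max\{\tau,\,3\tau-\tau^2/2\}\le\operatorname{sgn}(j-i)F(i,j)\le\tfrac52\tau+\tfrac52\le52.5,\qquad e(i,j)\le\frac{2\eta\tau}{1-\eta}.$$
The upper estimate for $F$ follows by computing the integral.

Let $M\to+\infty$, so that $\eta\to0$. The second inequality in (2.5) holds for large $M$. For the first one, note that $\eta^2\Lambda=59.4/M$. The quantity $\operatorname{sgn}(j-i)F(i,j)-e(i,j)$ is at least $(60-o(1))/M$ if $\tau\le80/M$, and at least $(80-o(1))/M$ otherwise. So (2.5) holds for some $M$. Since $M\eta^2=11/10$, we have $M\eta^{2p}>1$ for some $p>1$. $\square$

**Corollary 2.3.** *We have $p_n\ge c\,n^{1/3}$, with $c>0$ absolute.*

Proof. Let $M=2^m$. We first recall the known approximation of the triangular sign matrix in rank $O(m^3)$ [2, 11].

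Identify $\{1,\dots,M\}$ with $\{-1,1\}^m$ in lexicographic order. Take orthonormal vectors $e_v$ indexed by finite words, and put
$$\sigma_i^0=\sum_{k=1}^me_{(i_1,\dots,i_k)},\qquad\xi_j^0=\sum_{k=1}^mj_k\,e_{(j_1,\dots,j_{k-1},-j_k)}.$$
These vectors have norm $\sqrt m$, and $\langle\sigma_i^0,\xi_j^0\rangle=\operatorname{sgn}(j-i)$. By the Johnson–Lindenstrauss lemma [10], if $n-1\ge C_1m^3$, some linear map into $\mathbb R^{n-1}$ preserves the squared norms of the $2\cdot4^m$ vectors $\sigma_i^0\pm\xi_j^0$ up to a factor $1\pm1/(4m)$. By polarization, the images $\sigma_i,\xi_j$ satisfy
$$|\langle\sigma_i,\xi_j\rangle-\operatorname{sgn}(j-i)|\le1/4\qquad\text{for all }i,j.\tag{2.8}$$

Take $h_i=0$, $\eta=1/16$ and $\Lambda=2$. For $i\ne j$ we have $1/2\le\operatorname{sgn}(j-i)F(i,j)\le3/2$ and $e(i,j)\le1/3$, while $\eta^2\Lambda=1/128$. So (2.5) holds, and $M\eta^{2p}=2^{m-8p}$. Since $p_n\ge1$ by definition, we get $p_n\ge\max\{1,m/8\}$ whenever $n-1\ge C_1m^3$. $\square$

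This completes the proof of Theorem 1.1.

**Remark 2.2.** We have not closed the gap between $n^{1/3}$ and $\sqrt{n\log n}$. The last proof uses only (2.8). An upper bound $p_n=O(n^{1/3})$ would therefore show that the approximate rank of the $N\times N$ triangular sign matrix, with error $1/4$, has order $\log^3N$. The bounds in [2, 11] place it between $\log^2N$ and $\log^3N$.

## 3. Example: the problem associated to a system of convex inequalities

### 3.1. Introduction

Let $f$ be a closed proper convex function on $\mathbb R^n$, for instance the maximum of the functions defining a system of inequalities. Suppose that:

(3.1) $\Omega=\{f\le0\}$ is compact, $\Omega\subset\operatorname{int}(\operatorname{dom}f)$, and $\inf f<0$.

By [4], the reciprocal of the best constant $k$ in the error bound $\operatorname{dist}(\cdot,\Omega)\le k\max(f,0)$ is the infimum over $x\in\operatorname{bd}\Omega$ of
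$$u_1(x)=\min_{y\in\partial f(x)}\ \max_{z\in\partial f(x)}\langle z,y/|y|\rangle.$$
As observed in [1], this is a strong-weak problem with $f_2(x,y)=f^*(y)-\langle x,y\rangle$ and $M_2(x,\epsilon)=\partial_\epsilon f(x)$.

Fix $x\in\operatorname{bd}\Omega$ and $\bar\epsilon>0$ such that $0\notin\partial_{\bar\epsilon}f(x)$. We study $\hat u_1(x,\cdot)$ on $[0,\bar\epsilon]$. In this section, $\Phi$ refers to the cost $\langle z,y/|y|\rangle$.

### 3.2. Preliminary results

For $y=(y',y_n)$ with $y_n>0$, let $\Pi(y)=y'/y_n\in\mathbb R^{n-1}$. If $K\subset\{y_n>0\}$ is convex and compact, then so is $\Pi(K)$, and
$$\Phi(K)=\min_{\xi\in\Pi(K)}\frac{h_K(\xi,1)}{\sqrt{1+|\xi|^2}}.\tag{3.2}$$

For convex compact sets $B\subset G\subset G'\subset2B$ of $\mathbb R^{n-1}$, we put
$$K[G,G']=\operatorname{co}\Big((G\times\{1\})\cup\{(0,3)\}\cup\tfrac14(2G'\times\{1\})\Big).$$
This set increases with $G$ and $G'$ and lies in $\{y_n\ge1/4\}$. Its image under $\Pi$ is $2G'$, and its support function at $(\xi,1)$ equals $\max\{3,1+h_G(\xi)\}$.

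**Proposition 3.1.** *Let $1\le r<r+\delta\le5/4$ and $rB\subset G$. Suppose that a unit vector $\theta$ satisfies $h_G(\theta)=r$ and $(r+\delta)\theta\in G'$. Then*
$$\Phi(K[G,G])-\Phi(K[G,G'])\ge\delta/16.$$

Proof. Let $\psi(t)=(1+rt)/\sqrt{1+t^2}$, so that $\psi'(t)=(r-t)(1+t^2)^{-3/2}$. The function $\omega(t)=(1+2t^2)/\sqrt{1+4t^2}$ is increasing for $t\ge0$, and $\omega(r)=\psi(2r)$.

Consider the quotient in (3.2) for $K[G,G]$, at a point $\xi\in2G$ with $|\xi|=t$.

- If $t\le r$, it is at least $3/\sqrt{1+(5/4)^2}>\omega(5/4)\ge\omega(r)$.
- If $r\le t\le2r$, it is at least $\psi(t)\ge\omega(r)$.
- If $t\ge2r$, we use $h_G(\xi)\ge\langle\xi/2,\xi\rangle$, and it is at least $\omega(t/2)\ge\omega(r)$.

Hence $\Phi(K[G,G])\ge\omega(r)$.

For $K[G,G']$, the choice $\xi=2(r+\delta)\theta$ gives the value $\psi(2r+2\delta)$. This is at most $\omega(r)-\delta/16$, since $\psi'\le-1/32$ on $[2r,2r+2\delta]$. $\square$

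### 3.3. The variation exponent

**Theorem 3.1.** *Let $n\ge2$.*

1) *Under* (3.1), $\hat u_1(x,\cdot)$ *has finite $p$-variation on $[0,\bar\epsilon]$ for every $p>n/2$. If $n=2$, it has bounded variation.*

2) *If $n\ge3$, there are $f$ satisfying* (3.1), *$x\in\operatorname{bd}\Omega$ and $\bar\epsilon$ as above for which the $p$-variation is infinite for every $p\in[1,n/2[$.*

Proof. 1) After a rotation, the convex compact set $\partial_{\bar\epsilon}f(x)$ lies in $RB\cap\{y_n>0\}$ for some $R$. Let $K\subset K'$ be convex compact subsets of it. The quotient in (3.2) is $R$-Lipschitz in $\xi$ and increases with $K$. Hence
$$\Phi(K)-\Phi(K')\le R\,d_H(\Pi(K),\Pi(K')).$$
Put $q=n/2$ and apply Proposition 2.1 in $\mathbb R^{n-1}$. We obtain a constant $A$ bounding the sum of the $q$-th powers of the decreases of $\hat u_1(x,\cdot)$ over any non-overlapping intervals. If $n=2$, the total decrease is finite and the function is bounded, so it has bounded variation.

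In general, there are at most $A\delta^{-q}$ decreases of size at least $\delta$. Suppose that there are $N$ increases of size at least $\delta$, on non-overlapping intervals. Summing over these intervals and the gaps between them, and using Hölder's inequality on the gaps, we get
$$N\delta\le2R+N^{1-1/q}A^{1/q}.$$
So $N=O(\delta^{-q})$ as $\delta\to0$. Summation over dyadic values of $\delta$ gives the result for $p>q$.

2) Let $1\le r<r+\delta\le5/4$. Choose unit vectors $\theta_1,\dots,\theta_N$ of $\mathbb R^{n-1}$ with $\langle\theta_i,\theta_j\rangle\le1-\delta$ for $i\ne j$ and $N\ge c_n\delta^{-(n-2)/2}$. Let $G_j$ be the convex hull of $rB$ and the points $(r+\delta)\theta_i$, $i\le j$. Since $(r+\delta)(1-\delta)\le r$, we have $h_{G_{j-1}}(\theta_j)=r$. By Proposition 3.1, $\Phi$ makes $N$ drops of size at least $\delta/16$ along the chain
$$K[G_0,G_0]\subset K[G_0,G_1]\subset K[G_1,G_1]\subset\dots\subset K[G_N,G_N]\subset K[(r+\delta)B,(r+\delta)B].$$

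For each $l\ge3$, fill the radii between $1+2^{-l}$ and $1+2^{1-l}$ with such chains, taking $\delta=2^{-l^2}$. The $p$-th powers of the corresponding drops add up to at least $16^{-p}c_n2^{-l}\delta^{p-n/2}$. This tends to infinity with $l$ if $p<n/2$.

List all these sets as a decreasing sequence $(K_k)$. Apply Proposition 2.2, with $Y$ a ball centered at $0$ that contains $K_1$, and put
$$f(v)=\max_{y\in Y}\big(\langle v,y\rangle-\varphi(y)\big).$$
The function $f$ is finite, convex and coercive, with $f(0)=0$ and $\inf f=-\varphi(0)<0$. So (3.1) holds and $x=0$ belongs to $\operatorname{bd}\Omega$. Moreover, $\partial_\epsilon f(0)=\{y\in Y:\ \varphi(y)\le\epsilon\}$. For $\epsilon\le\bar\epsilon:=\epsilon_3$, these sets lie in $Y\cap\{y_n\ge1/8\}$, where the cost is Lipschitz. We conclude as in Remark 2.1. $\square$

**Remark 3.1.** The costs $\langle z,y\rangle$ and $\langle z,y/|y|\rangle$ differ only by a normalization. In the plane, the second always gives bounded variation and the first need not. In large dimension the order is reversed: the exponent is $n/2$ for the second and $O(\sqrt{n\log n})$ for the first.
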